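\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,cite,url}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\let\proof\relax\let\endproof\relax
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par}
\allowdisplaybreaks[2]

\title{Local Convex Repair of Certificates for Asynchronous Updates:\\ A Characterization on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether every safe batch of asynchronous controller updates can be certified by local corrections of an inherited storage function. A batch is safe if the linear closed loop decays exponentially however the operators move within their declared ranges. We fix the decay constants, the range and strength of the couplings, and the margin and defect of the inherited certificate, and we allow convex corrections that need not be quadratic. On any graph, a safe batch of $k$ changes has a repair of radius $O(\log(k+1))$. On a class of bounded-degree graphs, a radius independent of the network and batch sizes always suffices if and only if the class has Yu's Property~A, as trees and planar graphs do. The obstruction extends well beyond convex corrections. Every bounded-degree expander on $n$ users carries a safe batch, with constants and number of topics independent of $n$, for which any strict Lyapunov function written as a sum or a maximum has a term that depends on $\Omega(n)$ users. No regularity of the terms is assumed. For these batches, the least repair radius is $\Theta(\log n)$ and the least degree of a polynomial Lyapunov function is $\Theta(n)$.
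\end{abstract}

\section{Introduction}

A large recommendation platform is a networked control system whose controller is divided among many operators. When the opinion dynamics or the objective changes in some communities, the operators concerned revise their gains, each at its own pace. Stability must then hold along every path through the partially updated configurations. Mariano and Frasca~\cite{MF} certify such a batch of updates by adding finitely supported positive semidefinite corrections to the storage function of the nominal design. If the corrections pass their admission test, the repaired storage decreases along all these paths and bounds the accumulated cost.

Their test is sufficient, and they observe that deeper corrections need not pass it and that growing neighborhoods can destroy locality. A rejected batch may therefore be unsafe, or it may need better corrections, or it may be safe and have no local repair at all. We ask on which networks this last case can occur. Two difficulties arise. First, quadratic functions are conservative even for one switched planar system~\cite{Dayawansa}, so locality can be isolated only by allowing nonquadratic corrections. Second, converse Lyapunov theorems~\cite{Molchanov} maximize over the joint future choices of all operators. The resulting storage depends on the whole state and has no evident decomposition.

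Earlier work treats locality and switching separately. Sparse Lyapunov approximations~\cite{Haber} concern one time-invariant system, as do the necessary and sufficient local tests of Motee and Sun~\cite{Motee} on graphs of polynomial growth. Sum- and max-separable Lyapunov functions have been studied for monotone systems~\cite{Dirr}, and compositional structure is the hypothesis under which neural Lyapunov functions avoid the curse of dimensionality in~\cite{Grune}. For switched systems, the required polynomial degree is unbounded~\cite{Mason,Ahmadi}, but those examples have fixed dimension and no uniform stability margin. To our knowledge, none of these works determines the graphs on which safety under independent changes has a local certificate.

We show that, for bounded degree, these are exactly the graph classes with Property~A, a notion introduced by Yu in coarse geometry~\cite{Yu,Nowak}. For sufficiency, we assemble local norms through a partition of unity, adapting the IMS localization of Schr\"odinger operators~\cite{Cycon}. Exponential weights, in the spirit of low-diameter decompositions~\cite{Linial}, give a logarithmic radius on arbitrary graphs. The main contribution is necessity. Its geometric input is a theorem of Elek~\cite{Elek}, building on~\cite{Sako,Romero}, which provides subgraphs whose small sets expand. Such subgraphs also underlie recent operator-algebraic characterizations of Property~A~\cite{Fu,Deng}. On them we place parity constraints that are locally consistent but far from satisfiable, an idea from proof complexity~\cite{Grigoriev,Schoenebeck}. We turn these constraints into a uniformly stable linear network. Its operators can carry one distribution of states to another that no small set of users can distinguish from the first, so no sum of small terms can decrease along all trajectories.

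Section~\ref{sec:model} states the problem. Section~\ref{sec:repair} constructs repairs, and Section~\ref{sec:obstruction} constructs the obstruction and proves the characterization. Section~\ref{sec:example} compares trees with expanders, and Section~\ref{sec:disc} concludes.

\emph{Notation.} Norms $\|\cdot\|$ are Euclidean or induced, $\Sym(B)=B+B^\top$, and $\preceq$ is the semidefinite order. For a vertex set $\mathcal U$, we write $\mathcal U^{[r]}$ for the vertices within distance $r$ of it, $\partial\mathcal U$ for the edges leaving it, and $I_{\mathcal U}$ for the projector onto its states. A real function on the users is identified with the corresponding diagonal matrix. For a norm $\nu$, the one-sided derivative at $x$ in the direction $v$ is $\nu'(x;v)$. It is sublinear in $v$ and at most $\nu(v)$.

\section{Model, declared changes, and local repairs}\label{sec:model}
We recall the part of the framework of~\cite{MF} that we need, define safe batches and their repairs, and state the problem.

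\subsection{Closed loop and declared changes}
The $n$ users are the vertices $\mathcal V$ of an undirected graph $\mathscr G$, and user $i$ has opinions $z_i\in\R^m$ on $m$ topics. The dynamics $\dot z=Az+w$ with recommendations $w=-Fz$ give the closed-loop matrix $M=A-F$. The stage cost is $z^\top Wz$, with $W\succeq0$.

A \emph{batch} is a set $\mathcal R$ of $k\ge1$ records held by distinct operators. Record $b$ declares a compact range $\Theta_b$ and an increment $\Delta M_b(\theta_b)$ confined to the rows of its operator's users. Some value of $\theta_b$ gives the zero increment and represents a change that is not applied. The configurations are
\begin{equation}
M(\theta)=M_0+\sum_{b\in\mathcal R}\Delta M_b(\theta_b),\qquad \theta\in\prod_{b\in\mathcal R}\Theta_b,
\end{equation}
with $M(\theta)$ and $W(\theta)$ continuous. A \emph{trajectory} solves $\dot z=M(\theta(t))z$ for some measurable parameter path.
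\begin{assumption}\label{as:local}
There are $\rho\ge1$ and $L>0$ such that, in every configuration, $M_{ij}=0$ when $\dist(i,j)>\rho$, and all row and column sums of the matrix $[\|M_{ij}\|]$ are at most $L$.
\end{assumption}

\subsection{The inherited certificate and safe batches}
Each record damages the inherited certificate on a nonempty set $\mathcal Z_b$ of users, called its seed. Let $\mathcal Z=\bigcup_b\mathcal Z_b$.
\begin{assumption}\label{as:ref}
There are $P_0\succ0$ and $\sigma,\beta>0$ such that, for every $\theta$,
\begin{equation}
\Sym(P_0M(\theta))+W(\theta)\preceq-\sigma I+\beta I_{\mathcal Z}.\label{eq:loss}
\end{equation}
\end{assumption}
This follows from~\cite[Eq.~(9)]{MF}, with $\sigma$ the smallest nominal margin and $\beta$ a bound on the norm of the summed defects.
\begin{assumption}\label{as:safe}
The batch is \emph{safe}: there are $K\ge1$ and $\lambda>0$ such that $\|z(t)\|\le Ke^{-\lambda t}\|z(0)\|$ on every trajectory.
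\end{assumption}
We call $(m,\rho,L,\sigma,\beta,K,\lambda)$ the \emph{constants} of the batch.

\subsection{Repairs, graph classes, and the existence problem}
A \emph{repair of radius $r$ and margin $\epsilon>0$} is a storage
\[
V(z)=z^\top P_0z+\sum_{b\in\mathcal R}V_b(z)
\]
that satisfies
\begin{equation}
\dot V+z^\top Wz\le-\epsilon\|z\|^2\label{eq:cert}
\end{equation}
almost everywhere on every trajectory. Each correction $V_b$ must be convex, nonnegative, and homogeneous of degree two, and may depend only on the users in $\mathcal Z_b^{[r]}$. A repair proves safety and bounds the deployment cost by $V(z(0))$. The common storage of~\cite[Cor.~1]{MF} is a repair with quadratic corrections.

The lower bounds use a much weaker notion. A function $V$ is \emph{decreasing} if $V(z(t))<V(z(0))$ for all $t>0$ on every nonzero trajectory. It has \emph{order} at most $q$ if it is a finite sum of real functions, each depending on at most $q$ users. These users may be far apart, and the terms may be discontinuous or negative. A polynomial of degree $q$ has order at most $q$.

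A \emph{$\delta$-partition of width $\ell$} is a finite family $\psi=(\psi_u)$ of real functions on $\mathcal V$, with supports of diameter at most $\ell$, such that the vectors $\psi(i)=(\psi_u(i))_u$ satisfy
\[
\|\psi(i)\|=1\ \text{for all }i,\qquad \|\psi(i)-\psi(j)\|\le\delta\ \text{on edges}.
\]
A class of finite graphs with a common degree bound has \emph{Property~A} if, for every $\delta>0$, its members have $\delta$-partitions of a common width. This is a standard equivalent form of Yu's definition~\cite{Nowak}. Examples include planar graphs of bounded degree and graphs with a common subexponential bound on the sizes of balls~\cite{Elek}.

\emph{Problem.} For fixed constants, determine (i) the repair radius that a safe batch may require, and (ii) the graph classes on which this radius is bounded independently of $n$ and $k$.

\section{Local repair of safe batches}\label{sec:repair}
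We first define a certificate for one patch of users and show how such certificates combine. We then choose the patches.

\subsection{Patch norms and their assembly}
A \emph{patch norm} for $\mathcal U\subseteq\mathcal V$ is a norm $\nu$ on the vectors supported in $\mathcal U^{[\rho]}$ such that $\|x\|\le\nu(x)\le K\|x\|$ on that space and
\begin{equation}
\nu'(x;M(\theta)x)\le-\lambda\nu(x)\label{eq:patch}
\end{equation}
for all $\theta$ and all $x$ supported in $\mathcal U$. These conditions involve only the columns $\mathcal U$ of $M(\theta)$.
\begin{lemma}\label{lem:patch}
Under Assumptions~\ref{as:local} and~\ref{as:safe}, every set has a patch norm. If some matrix $P$ satisfies
\begin{equation}
I\preceq P\preceq K^2I,\quad \Sym(PM(\theta))\preceq-2\lambda P\quad\forall\theta,\label{eq:quad}
\end{equation}
then $\nu^2$ can be chosen quadratic.
\end{lemma}
\begin{proof}
As in the classical converse theorem, let $\nu(x)$ be the supremum of $e^{\lambda t}\|z(t)\|$ over $t\ge0$ and all trajectories from $x$. This is a norm with the required bounds. Concatenating parameter paths gives $\nu(e^{tM(\theta)}x)\le e^{-\lambda t}\nu(x)$, and differentiation at zero gives~\eqref{eq:patch}. Under~\eqref{eq:quad}, take $\nu(x)=(x^\top Px)^{1/2}$ instead. In both cases, restrict $\nu$ to the patch.
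\end{proof}
Fix $0<\epsilon<\sigma$ and set
\begin{equation}
\delta=\min\Big\{1,\ \frac{\lambda}{KL\rho}\sqrt{\frac{\sigma-\epsilon}{\beta}}\Big\}.\label{eq:delta}
\end{equation}
A \emph{cutoff family} is a finite family $\phi=(\phi_u)$ of real functions on $\mathcal V$ with $\|\phi(i)\|\le1$ everywhere, $\|\phi(i)\|=1$ on $\mathcal Z$, and $\|\phi(i)-\phi(j)\|\le\delta$ on edges.
\begin{lemma}\label{lem:glue}
Under Assumptions~\ref{as:local} and~\ref{as:ref}, let $\phi$ be a cutoff family and let $\nu_u$ be any patch norm for the support of $\phi_u$. Then
\begin{equation}
V(z)=z^\top P_0z+\frac\beta\lambda\sum_u\nu_u(\phi_uz)^2\label{eq:storage}
\end{equation}
satisfies~\eqref{eq:cert}, and $V(z)-z^\top P_0z\le(\beta K^2/\lambda)\|z\|^2$.
\end{lemma}
\begin{proof}
The vector $x_u=\phi_uz$ obeys $\dot x_u=Mx_u+v_u$, where $v_u=(\phi_uM-M\phi_u)z$ lies in the domain of $\nu_u$. Almost everywhere,
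\[
\tfrac{d}{dt}\nu_u(x_u)=\nu_u'(x_u;\dot x_u)\le-\lambda\nu_u(x_u)+K\|v_u\|.
\]
Young's inequality then gives
\[
\tfrac{d}{dt}\nu_u(x_u)^2\le-\lambda\|x_u\|^2+(K^2/\lambda)\|v_u\|^2.
\]
Since $(v_u)_i=\sum_j(\phi_u(i)-\phi_u(j))M_{ij}z_j$, Minkowski's inequality yields
\[
\Big(\sum_u\|(v_u)_i\|^2\Big)^{1/2}\le\rho\delta\sum_j\|M_{ij}\|\,\|z_j\|.
\]
The row and column bounds imply $\sum_u\|v_u\|^2\le(L\rho\delta)^2\|z\|^2$. Also, $\|I_{\mathcal Z}z\|^2\le\sum_u\|x_u\|^2\le\|z\|^2$, which gives the storage bound. By~\eqref{eq:delta}, the derivative of the correction in~\eqref{eq:storage} is at most $-\beta\|I_{\mathcal Z}z\|^2+(\sigma-\epsilon)\|z\|^2$. Adding~\eqref{eq:loss} proves~\eqref{eq:cert}.
\end{proof}
Lemma~\ref{lem:glue} does not assume safety, and the norms need not agree where patches overlap. Searching separately for a norm on each patch is therefore an admission test. It accepts only safe batches, and it accepts every batch that is safe with constants $K$ and $\lambda$.

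\subsection{Cutoffs and repair radius}
\begin{theorem}\label{thm:repair}
Under Assumptions~\ref{as:local}--\ref{as:safe}, let $0<\epsilon<\sigma$ and let $\delta$ be given by~\eqref{eq:delta}. The batch has a repair of the form~\eqref{eq:storage}, with margin $\epsilon$ and radius

(i) $8\delta^{-1}\log(1+\sqrt k)$, on any graph;

(ii) $2\delta^{-1}+\ell$, if $\mathscr G$ has a $\delta/2$-partition of width $\ell$.

\noindent Under~\eqref{eq:quad}, the corrections can be chosen as positive semidefinite quadratic forms.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:patch} and~\ref{lem:glue}, it suffices to construct cutoffs. For (i), let $\kappa=\delta/8$, $r=\kappa^{-1}\log(1+\sqrt k)$, and
\begin{gather*}
f_b(i)=\max\{0,\ e^{\kappa(r-\dist(i,\mathcal Z_b))}-1\},\\
a(i)=\max\{\|f(i)\|,\sqrt k\},\qquad \phi_b=f_b/a.
\end{gather*}
The function $\phi_b$ is supported in $\mathcal Z_b^{[r]}$. Since $f_b=\sqrt k$ on $\mathcal Z_b$, we have $\|\phi\|=1$ on $\mathcal Z$. On an edge, $|f_b(i)-f_b(j)|\le(e^\kappa-1)(f_b(i)+1)$, so
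\[
\|f(i)-f(j)\|\le2\kappa(\|f(i)\|+\sqrt k)\le4\kappa a(i).
\]
The same bound holds for $|a(i)-a(j)|$. Therefore
\[
\|\phi(i)-\phi(j)\|\le\frac{\|f(i)-f(j)\|+|a(i)-a(j)|}{a(i)}\le\delta.
\]
For (ii), multiply the partition by $\max\{0,1-\delta\dist(\cdot,\mathcal Z)/2\}$. The result is a cutoff family. Each nonzero member is supported within distance $2/\delta+\ell$ of some seed, and we assign its term in~\eqref{eq:storage} to the corresponding record.
\end{proof}
In (i), the cutoffs require only $k$, the constants, and the nearby seeds and graph. In (ii), the partition depends on the graph and on $\delta$, and can be prepared before the batch is known.

\section{Safe batches without local certificates}\label{sec:obstruction}
We now show that the geometric hypothesis cannot be weakened. We construct parity constraints, realize them in a safe network, and use this network to exclude certificates of small order.

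A nonempty finite graph $\mathscr Y$ with vertex set $\mathcal Y$ is \emph{$(h,s)$-expanding} if $|\mathcal F^{[1]}|\ge(1+h)|\mathcal F|$ for all $\mathcal F\subseteq\mathcal Y$ with $|\mathcal F|\le s$. Fix such a graph, with $h>0$, $s\ge1$, and degree at most $\bar d\ge2$. In the next two subsections, distances are measured in $\mathscr Y$. The letter $C$ denotes varying constants that depend only on $\bar d$ and $h$.

\subsection{Parity constraints on an expanding graph}
Set $D=\lceil8\log(88\bar d)\rceil$ and let $\rho\ge1$ be the least integer with
\begin{equation}
2^{((1+h)^\rho-1)/D}\ge22D(\bar d+1)^{2\rho}.\label{eq:rho}
\end{equation}
Give each user $D$ \emph{outputs}, and let $o(a)$ be the owner of output $a$. Each output will have a set $\mathcal N_a\subseteq\{o(a)\}^{[\rho]}$ and a bit $\omega_a\in\{0,1\}$. For $y\in\{\pm1\}^{\mathcal Y}$, define the parities and the set of violated outputs by
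\[
\chi_a(y)=\prod_{j\in\mathcal N_a}y_j,\qquad \mathcal X(y)=\{a:\chi_a(y)\ne(-1)^{\omega_a}\}.
\]
\begin{lemma}\label{lem:parity}
There are sets $\mathcal N_a$ of odd cardinality and bits $\omega_a$ with the following properties.

(i) For uniform $y$, any $s(1+h)^{-\rho}$ or fewer of the $\chi_a(y)$ are independent uniform signs.

(ii) For every $y$ and every $\mathcal F\subseteq\mathcal Y$,
\[
|\{a\in\mathcal X(y):o(a)\in\mathcal F\}|\ge\tfrac D4\big(|\mathcal F|-(\bar d+1)^\rho|\partial\mathcal F|\big).
\]
\end{lemma}
\begin{proof}
We use the local lemma twice, in the form of Lemma~\ref{lem:lll} in the Appendix. Include each $j\in\{o(a)\}^{[\rho]}\setminus\{o(a)\}$ in $\mathcal N_a$ independently with probability $1/2$. Then include $o(a)$ if this is needed for odd cardinality. Join two outputs when their owners are within distance $2\rho$. This auxiliary graph has degree at most $D(\bar d+1)^{2\rho}$.

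Let $\mathcal A$ be a connected set of at most $s(1+h)^{-\rho}$ outputs, with owners $\mathcal F$. Applying expansion $\rho$ times, or until the size exceeds $s$, gives $|\mathcal F^{[\rho]}|\ge(1+h)^\rho|\mathcal F|$. Consider the sum modulo two of the indicator vectors of $\mathcal N_a$, $a\in\mathcal A$. Its coordinates in $\mathcal F^{[\rho]}\setminus\mathcal F$ are independent uniform bits. Since $|\mathcal F|\ge|\mathcal A|/D$, it vanishes with probability at most $2^{-((1+h)^\rho-1)|\mathcal A|/D}$. By~\eqref{eq:rho} and Lemma~\ref{lem:lll}, some choice makes all these sums nonzero. Different components of a set of outputs have disjoint supports, so any $s(1+h)^{-\rho}$ or fewer indicator vectors are linearly independent modulo two. This proves (i).

Fix these sets and draw independent uniform bits $\omega_a$. Let $\mathcal F$ be connected in $\mathscr Y$, with $|\mathcal F^{[\rho]}|\le2|\mathcal F|$. Its $D|\mathcal F|$ outputs depend on at most $2|\mathcal F|$ signs. By Hoeffding's inequality, the probability that some $y$ violates fewer than a quarter of them is at most
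\[
4^{|\mathcal F|}e^{-D|\mathcal F|/8}\le(22\bar d)^{-|\mathcal F|}.
\]
Lemma~\ref{lem:lll} gives bits that avoid all these events. Any other connected set satisfies $|\mathcal F|<|\mathcal F^{[\rho]}\setminus\mathcal F|\le(\bar d+1)^\rho|\partial\mathcal F|$, so (ii) is trivial for it. Summing over components proves (ii) for all sets.
\end{proof}

\subsection{The network and its stability}
Each user $j$ has one \emph{key}, also indexed by $j$, in addition to its $D$ outputs. Keys and outputs are called \emph{cells}. Cell $p$ carries a variable $z_p\in\mathbb C=\R^2$, so there are $m=2D+2$ topics. Link an output $a$ and a key $j$, written $a\sim j$, when $\dist(o(a),j)\le\rho$. Let $d_p$ be the number of cells linked to $p$, so that $1\le d_p\le C$. For $0<\alpha\le1/2$, consider
\begin{equation}
\dot z_p=(\alpha-1+\ii\omega_p)z_p+\frac1{d_p}\sum_{q\sim p}g_{pq}z_q,\label{eq:network}
\end{equation}
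where the $g_{pq}$ are real-linear contractions of $\mathbb C$. The output frequencies $\omega_a$ are the fixed bits of Lemma~\ref{lem:parity}.

Each user has its own operator. For its key $j$, the operator chooses a frequency $\omega_j\in[-1/\alpha,1/\alpha]$ and complex multipliers $g_{ja}$ of modulus at most one. For each of its outputs $a$, it either sets all $g_{aj}=0$, or chooses signs $(y_j)_{j\sim a}$ and an angle $\varphi\in[0,\pi]$ and sets
\begin{equation}
g_{aj}z_j=\chi_a(y)e^{\ii\omega_a\varphi}\,y_j\re z_j,\qquad j\sim a.\label{eq:check}
\end{equation}
The signs used for different outputs need not agree. In the nominal configuration, all couplings and key frequencies vanish. Thus the ranges are independent, and each operator changes only its own rows.

The mechanism is as follows. An output avoids losing energy only if its phase agrees with the parity of the keys in $\mathcal N_a$. After time $\pi$, free rotation has multiplied it by $(-1)^{\omega_a}$. The keys can be turned quickly, but by Lemma~\ref{lem:parity}(ii) no change of their signs follows nearly all outputs.
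\begin{lemma}\label{lem:safe}
There are $\alpha\in(0,1/2]$ and $K$, depending only on $\bar d$ and $h$, for which~\eqref{eq:network} is safe with $\lambda=\alpha$.
\end{lemma}
\begin{proof}
Replace $z$ by $e^{-\alpha t}z$, which removes $\alpha$ from~\eqref{eq:network}. The estimates below do not use the bound on the key frequencies, so their constants do not depend on $\alpha$. Set
\[
H=\sum_pd_p|z_p|^2,\qquad E_p=\sum_{q\sim p}|z_p-g_{pq}z_q|^2.
\]
Since links are symmetric and the $g_{pq}$ are contractions,
\[
\dot H=\sum_p\sum_{q\sim p}\big(|g_{pq}z_q|^2-|z_p|^2\big)-\sum_pE_p\le-\sum_pE_p.
\]
Let $J=\int_0^{2\pi}\sum_pE_p\,dt$ and $\eta=\sqrt{JH(0)}$. Then $J\le H(0)$, and hence $J\le\eta$. We shall prove that $H(0)\le C\eta$.

\emph{Amplitudes.} Let $\hat z_p(t)=z_p(0)\exp(\ii\int_0^t\omega_p)$ be the free rotation, with modulus $\mu_p=|z_p(0)|$. Since $|\dot z_p-\ii\omega_pz_p|^2\le E_p$,
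\begin{equation}
\sum_p|z_p(t)-\hat z_p(t)|^2\le2\pi J,\qquad 0\le t\le2\pi.\label{eq:free}
\end{equation}
For linked cells with $|z_p|\ge|z_q|$, we have $|z_p|-|z_q|\le|z_p-g_{pq}z_q|$. Combining this with~\eqref{eq:free} and integrating in time gives $\sum_{p\sim q}(\mu_p-\mu_q)^2\le CJ$. By Cauchy--Schwarz, $\sum_{p\sim q}|\mu_p^2-\mu_q^2|\le C\eta$. An output is linked to the key of its owner and to the keys of the owner's neighbors. Consequently,
\begin{equation}
\sum_a|\mu_a^2-\mu_{o(a)}^2|+\sum_{\{i,j\}\text{ edge of }\mathscr Y}|\mu_i^2-\mu_j^2|\le C\eta.\label{eq:flat}
\end{equation}
Apply Lemma~\ref{lem:parity}(ii) to $\mathcal F=\{j\in\mathcal Y:\mu_j^2>v\}$ and integrate over $v>0$. The integral of $|\partial\mathcal F|$ is the second sum in~\eqref{eq:flat}. Using the first sum to replace $\mu_{o(a)}$ by $\mu_a$, we obtain
\begin{equation}
\sum_{a\in\mathcal X(y)}\mu_a^2\ge\frac14\sum_a\mu_a^2-C\eta\qquad\text{for every }y.\label{eq:violated}
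\end{equation}

\emph{Phases.} Let $\xi_j(t)$ be the sign of $\re z_j(t)$, with $\sign0=1$. Let $\mathcal K_a$ be the ray $[0,\infty)$ if $\omega_a=0$, and the closed upper half-plane if $\omega_a=1$. We claim that
\begin{equation}
\dist\big(z_a,\chi_a(\xi)\mathcal K_a\big)^2\le E_a.\label{eq:cone}
\end{equation}
If all $g_{aj}$ vanish, then $E_a\ge|z_a|^2$ and the claim holds. Otherwise, with $y$ and $\varphi$ as in~\eqref{eq:check}, write $z_a=\zeta(v+\ii v')$, where $\zeta=\chi_a(y)e^{\ii\omega_a\varphi}$ and $v,v'$ are real. The $j$th term of $E_a$ is $(v-y_j\re z_j)^2+v'^2$. If $vy_j\re z_j\le0$ for some $j$, this term is at least $|z_a|^2$. If not, $\xi_j=\sign(v)y_j$ for all $j\sim a$. As $|\mathcal N_a|$ is odd, $\chi_a(\xi)=\sign(v)\chi_a(y)$. Then $\zeta v\in\chi_a(\xi)\mathcal K_a$, and the distance is at most $|v'|$. This proves~\eqref{eq:cone}.

Let $\gamma_a(t)=\dist(\hat z_a(t),\chi_a(\xi(t))\mathcal K_a)$. By~\eqref{eq:free} and~\eqref{eq:cone},
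\[
\int_0^{2\pi}\sum_a\gamma_a(t)^2\,dt\le CJ.
\]

\emph{Comparison after half a turn.} For $t\in[0,\pi]$, put $\tilde y_j(t)=\xi_j(t)\xi_j(t+\pi)$. If $a\in\mathcal X(\tilde y(t))$, then
\begin{align*}
\hat z_a(t+\pi)&=(-1)^{\omega_a}\hat z_a(t),\\
\chi_a(\xi(t+\pi))&=-(-1)^{\omega_a}\chi_a(\xi(t)).
\end{align*}
Thus $\gamma_a(t)^2+\gamma_a(t+\pi)^2$ is the sum of the squared distances from $\hat z_a(t)$ to $\mathcal K_a$ and $-\mathcal K_a$. This sum is at least $\mu_a^2$ if $\omega_a=0$, and equals $\mu_a^2\sin^2(t+\arg z_a(0))$ if $\omega_a=1$. In either case it is at least $\mu_a^2\sin^2(\pi/16)$ outside a subset of $[0,\pi]$ of measure at most $\pi/8$. Using~\eqref{eq:violated},
\begin{align*}
CJ&\ge\int_0^\pi\sum_{a\in\mathcal X(\tilde y(t))}\mu_a^2\,dt-\frac\pi8\sum_a\mu_a^2\\
&\ge\frac\pi8\sum_a\mu_a^2-C\eta.
\end{align*}
Together with $J\le\eta$ and~\eqref{eq:flat}, this gives $H(0)\le C\eta$, and hence $H(0)\le CJ$.

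Since $H(2\pi)\le H(0)-J$, we can choose $\alpha\in(0,1/2]$, depending only on $\bar d$ and $h$, such that $H(2\pi)\le e^{-8\pi\alpha}H(0)$. Iteration gives $H(t)\le e^{-4\alpha(t-2\pi)}H(0)$. Restoring the factor $e^{\alpha t}$ proves the lemma.
\end{proof}

\subsection{The obstruction and the characterization}
Although the network cannot keep its energy indefinitely, it can recover all of it after one half turn. We show that small sets of users cannot tell that this half turn has taken place.
\begin{theorem}\label{thm:lower}
For every $\bar d\ge2$ and $h>0$, there are batch constants and $c>0$ with the following property. If $\mathscr G$ has degree at most $\bar d$ and contains an $(h,s)$-expanding subgraph $\mathscr Y$, then it carries a batch satisfying Assumptions~\ref{as:local}--\ref{as:safe} with these constants for which no function of order at most $cs$ is decreasing. The same holds with finite maxima in place of sums.

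The batch has one record for each user of $\mathscr Y$, with seed within distance $\rho$ of that user. Each range of increments is a polytope with at most $1/c$ vertices.
\end{theorem}
\begin{proof}
Use~\eqref{eq:network} on $\mathcal Y$, with $\alpha$ from Lemma~\ref{lem:safe}. The other users follow $\dot z_i=-z_i$ and start at zero. For $y\in\{\pm1\}^{\mathcal Y}$, define a trajectory $z^y$ that starts with every key equal to $\ii$ and output $a$ equal to $\chi_a(y)$. Put $\tau=\alpha\pi/2$ and proceed in three stages.

On $[0,\tau]$, set all couplings to zero and $\omega_j=-y_j/\alpha$. This turns key $j$ to the direction $y_j$. On $[\tau,\pi-\tau]$, set $\omega_j=0$, use~\eqref{eq:check} with the signs $y$ and $\varphi=t$, and take $g_{ja}=y_j\chi_a(y)e^{-\ii\omega_at}$. Then $g_{pq}z_q=z_p$ on every link throughout this stage. On $[\pi-\tau,\pi]$, set all couplings to zero and $\omega_j=y_j/\alpha$, which turns the keys back.

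All cells have a common modulus, with logarithmic derivative $\alpha$ in the second stage and $\alpha-1$ in the others. Its final value is $e^{\alpha\pi-2\tau}=1$. Hence
\[
z_j^y(\pi)=\ii,\qquad z_a^y(\pi)=(-1)^{\omega_a}\chi_a(y).
\]
Let $y$ be uniform and take $c\le(1+h)^{-\rho}/D$. By Lemma~\ref{lem:parity}(i), the outputs of any $cs$ or fewer users are independent uniform signs, both at time $0$ and at time $\pi$. The states of these users therefore have the same distribution at the two times. If $V$ has order at most $cs$, then
\[
\mathbb E\,V(z^y(\pi))=\mathbb E\,V(z^y(0)),
\]
so $V$ is not decreasing. If $V$ is a maximum of such terms, exchanging maxima gives $\max_yV(z^y(\pi))=\max_yV(z^y(0))$, with the same conclusion.

We next make the ranges polytopes. Each range is a bounded subset of a space of bounded dimension, namely the increments with rows at one user and columns within distance $\rho$ in $\mathscr Y$. Replace it by the convex hull of the cubes that meet it in a grid of mesh $\varepsilon_0$. Every new configuration is $M'+M''$, where $M'$ is a convex combination of old configurations and $\|M''\|\le C\varepsilon_0$. Let $\nu$ be a patch norm for $\mathcal V$ for the old batch. By sublinearity,
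\[
\nu'(x;(M'+M'')x)\le(-\alpha+KC\varepsilon_0)\nu(x).
\]
A small fixed $\varepsilon_0$ thus preserves safety with $\lambda=\alpha/2$, and the trajectories $z^y$ remain admissible. The number of vertices is bounded, and we decrease $c$ accordingly.

Finally, Assumption~\ref{as:local} holds with $L\le C$. The input acts on every coordinate, so any opinion drift $A$ on $\mathscr G$ with bounded entries realizes this batch through $F=A-M$. Scale the objective so that $W\preceq I$, and take the balls of radius $\rho$ in $\mathscr Y$ as seeds. We have $\Sym(M_0)\preceq-I$, while $M-M_0$ is supported on $\mathcal Y\times\mathcal Y$ and has norm at most $2L$. Assumption~\ref{as:ref} follows with $P_0=2I$, $\sigma=1$, and $\beta=8L$.
\end{proof}

We use the following form of Elek's theorem~\cite[Thm.~1]{Elek}, applied to the disjoint union of a class of finite graphs of bounded degree. Suppose that, for every $\varepsilon>0$, there is $s$ such that every nonempty subgraph $\mathscr Y$ of a member contains a nonempty set $\mathcal F$ of at most $s$ vertices, of which at most $\varepsilon|\mathcal F|$ have a neighbor in $\mathscr Y$ outside $\mathcal F$. Then the class has Property~A.
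\begin{theorem}\label{thm:main}
For a class of finite graphs of degree at most $\bar d$, the following are equivalent.

(i) The class has Property~A.

(ii) For every choice of constants and every $0<\epsilon<\sigma$, there is $r$ such that every safe batch with these constants, on any graph of the class, has a repair of radius $r$ and margin $\epsilon$.

(iii) For every choice of constants, there is $q$ such that every such batch has a decreasing function of order at most $q$.
\end{theorem}
\begin{proof}
We may assume $\bar d\ge2$. Under (i), Theorem~\ref{thm:repair}(ii) applies with a common width $\ell$, which proves (ii). The storage~\eqref{eq:storage} has order at most $\max\{2,(\bar d+1)^\ell\}$, which proves (iii).

If (i) fails, the hypothesis of Elek's theorem fails for some $\varepsilon>0$. For every $s$, some member then contains an $(h,s)$-expanding subgraph with $h=\varepsilon/\bar d$. Theorem~\ref{thm:lower} gives batches with fixed constants that require order greater than $cs$, so (iii) fails. A repair of radius $r$ for these batches is decreasing and has order at most $(\bar d+1)^{\rho+r}$, so (ii) fails as well.
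\end{proof}

\subsection{Optimal bounds and the role of independent operators}
The next bound is the lifting argument of~\cite{Blondel,Parrilo} in continuous time. We include it for comparison with Theorem~\ref{thm:lower}.
\begin{proposition}\label{prop:poly}
Under Assumptions~\ref{as:local} and~\ref{as:safe}, suppose that all configurations are convex combinations of $N\ge2$ of them. Then some polynomial of degree at most $2+16KL^2\lambda^{-2}\log N$ is decreasing.
\end{proposition}
\begin{proof}
Denote these configurations by $M_l$. Set $\tau=\lambda/(4KL^2)$ and $T_l=I+\tau M_l$. Since $\lambda\le L$, we have $\tau L\le1/4$, and the global norm of Lemma~\ref{lem:patch} satisfies
\[
\nu(T_lz)\le(e^{-\lambda\tau}+K\tau^2L^2)\nu(z)\le(1-\lambda\tau/4)\nu(z).
\]
Let $q$ be the least even integer with $q\lambda\tau/4\ge\log N$. The sum $V(z)$ of $\|Tz\|^q$ over all finite words $T$ in the $T_l$, including the empty word, converges to a convex polynomial of degree $q$. It satisfies $V(z)=\|z\|^q+\sum_lV(T_lz)$. By convexity, $\tau\nabla V(z)^\top M_lz\le V(T_lz)-V(z)\le-\|z\|^q$, and this extends to convex combinations of the $M_l$.
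\end{proof}
If all operators follow one common linear ramp, then $N=2$, and bounded order suffices on every graph. The growth of the order in Theorem~\ref{thm:lower} thus comes from their freedom to move independently.
\begin{corollary}\label{cor:expander}
Fix $\bar d$ and $h$. Every $(h,n/2)$-expanding graph on $n$ users with degree at most $\bar d$ carries a safe batch of $n$ records, with constants independent of $n$, for which the following hold as $n\to\infty$. The least order of a decreasing function and the least degree of a decreasing polynomial are $\Theta(n)$. For each fixed $0<\epsilon<\sigma$, the least repair radius is $\Theta(\log n)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} with $s=n/2$ gives the lower bounds, including $(\bar d+1)^{\rho+r}>cn/2$ for the radius. The upper bounds follow from Theorem~\ref{thm:repair}(i) and from Proposition~\ref{prop:poly} with $N\le c^{-n}$.
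\end{proof}

\section{Illustration on trees and expanders}\label{sec:example}
Rapid growth of neighborhoods does not by itself prevent repair. Root a finite tree and attach an auxiliary path above the root. For an integer $\ell\ge2$, set
\[
\psi_u(i)=\sqrt{2/\ell}\,\sin(\pi j/\ell)
\]
when $u$ is the $j$th ancestor of $i$, $0\le j\le\ell$, and set $\psi_u(i)=0$ otherwise. Then $\|\psi(i)\|=1$, and on edges $\|\psi(i)-\psi(i')\|=2\sin(\pi/(2\ell))\le\pi/\ell$. The supports have diameter at most $2\ell$. With $\ell=\lceil2\pi/\delta\rceil$, Theorem~\ref{thm:repair}(ii) repairs every safe batch on every tree within radius $17/\delta$. On a ring, the topology of the example in~\cite{MF}, the same bound follows by using predecessors in place of ancestors, or a single constant function when $n\le\ell$.

Now take expanders of fixed degree and logarithmic girth~\cite{LPS}. Up to a logarithmic distance, each user sees a regular tree. Nevertheless, Corollary~\ref{cor:expander} gives safe batches on these graphs for which some correction must involve a fixed fraction of all users. The shapes of bounded neighborhoods therefore do not distinguish the interior of a tree, where repair is local, from a network where it is not.

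\section{Conclusion}\label{sec:disc}
For fixed constants, safety of a batch of $k$ asynchronous changes can always be certified by convex corrections of radius $O(\log(k+1))$, and this order is optimal. On bounded-degree graph classes, a bounded radius always suffices exactly under Property~A. Without that property, sums of arbitrary functions of boundedly many users fail as well.

The results concern one batch and the existence of its certificate. Computing a nonquadratic patch norm may be expensive. The obstruction uses a number of topics and an interaction range that are independent of $n$ but large, and we have not optimized them. For large $s$, its batches have no common quadratic certificate, so Theorem~\ref{thm:main} does not decide whether Property~A is necessary for the quadratic part of Theorem~\ref{thm:repair} alone. It would also be useful to know whether the obstruction persists with one topic and nearest-neighbor feedback.

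\appendices
\section{A local lemma for connected sets}
\begin{lemma}\label{lem:lll}
Attach independent random variables to the vertices of a finite graph of degree at most $d\ge2$. For each nonempty connected set $\mathcal F$, let $B_{\mathcal F}$ be a possibly empty event, determined by the variables in $\mathcal F$, with probability at most $(22d)^{-|\mathcal F|}$. With positive probability, none of these events occurs.
\end{lemma}
\begin{proof}
By the Lov\'asz local lemma~\cite[Lemma~5.1.1]{Alon}, it suffices to find $x_{\mathcal F}\in[0,1)$ with
\[
\Pr(B_{\mathcal F})\le x_{\mathcal F}\prod_{\mathcal F'\cap\mathcal F\ne\varnothing}(1-x_{\mathcal F'}).
\]
Take $x_{\mathcal F}=(4ed)^{-|\mathcal F|}$. A vertex belongs to at most $(ed)^t$ connected sets of size $t$~\cite{Borgs}, so the sum of $x_{\mathcal F'}$ over the sets meeting $\mathcal F$ is at most $|\mathcal F|/3$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product is at least $e^{-2|\mathcal F|/3}\ge2^{-|\mathcal F|}$. The claim follows from $8e<22$.
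\end{proof}

\end{document}
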